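# A Short Proof of the Optimal Value Formula for SISO H-infinity Output Feedback Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Waki, Ebihara and Sebe expressed the optimal value of the linear matrix inequality (LMI) problem of SISO $H_\infty$ output feedback control through the invariant zeros of the plant. Their proof distinguishes four cases and uses the Weierstrass form, semidefinite programming duality, facial reduction and matrix completion. We prove the formula by one argument that covers all cases. The lower bound comes from evaluating the constraints on null vectors. The upper bound rests on a single lemma, proved with a separating hyperplane and the triangular form of a contraction. The zeros may be complex or repeated, and may lie anywhere, including the imaginary axis and infinity.

## 1. Introduction

$H_\infty$ control goes back to Zames [1]. Whether a prescribed closed-loop norm can be achieved is decided by Riccati equations [2] or by LMIs [3, 4], and the best achievable norm usually has to be computed numerically. For plants with scalar inputs and outputs, Waki, Ebihara and Sebe [5] derived it in closed form from the LMI problem. This paper gives a short proof of their formula from textbook facts.

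### Contribution

Consider the generalized plant

$$
\dot x=Ax+b_1w+b_2u,\qquad z=c_1^Tx+d_{11}w+d_{12}u,\qquad y=c_2^Tx+d_{21}w, \tag{1}
$$

with $A\in\mathbb R^{n\times n}$, $b_i,c_i\in\mathbb R^n$ and $d_{ij}\in\mathbb R$. Put $G_{zw}(\lambda)=c_1^T(\lambda I-A)^{-1}b_1+d_{11}$, and define $G_{zu}$ and $G_{yw}$ in the same way.

**Assumption 1.**

- (a) The pair $(A,b_2)$ is stabilizable, and the pair $(A,c_2^T)$ is detectable.
- (b) Neither $G_{zu}$ nor $G_{yw}$ vanishes identically.

**Theorem 1** ([5, Theorem 1]). *Let Assumption 1 hold, and let $\gamma^*$ be the optimal value of the LMI problem (6). Let $\hat\gamma$ be the largest eigenvalue of the matrix $E$ in (11), which is built from the invariant zeros in the open right half plane. Let $\lambda_1,\dots,\lambda_{m_1}$ and $\omega_1,\dots,\omega_{m_2}$ be the invariant zeros of $G_{zu}$ and $G_{yw}$ on the imaginary axis, and suppose that none is an eigenvalue of $A$. Either list may be empty.*

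1. *If $d_{12}\ne0$ and $d_{21}\ne0$, then*
$$\gamma^*=\max\{\hat\gamma,\ |G_{zw}(\lambda_j)|\ (j\le m_1),\ |G_{zw}(\omega_j)|\ (j\le m_2)\}.$$
2. *If $d_{12}=0$ or $d_{21}=0$, then*
$$\gamma^*=\max\{\hat\gamma,\ |G_{zw}(\lambda_j)|\ (j\le m_1),\ |G_{zw}(\omega_j)|\ (j\le m_2),\ |G_{zw}(\infty)|\}.$$

**Remark 1.**

1. Assumption 1 adds nothing to the hypotheses of [5]. Part (a) is a standing assumption there. Part (b) says that there are finitely many invariant zeros. It is automatic if $d_{12}d_{21}\neq0$, and is imposed in [5, Section 7] otherwise.
2. At various points the proof in [5] assumes, for simplicity, that the zeros are real, distinct or nonzero. We make none of these restrictions.
3. As noted in [5], the condition on the eigenvalues of $A$ serves only to express the answer through $G_{zw}$. Theorem 2 below is the version without it.

### Why is no case distinction needed?

Once the constraints are met on the null vectors of the right half plane zeros, we try to meet them everywhere by increasing the matrix variables. If this is impossible, a separating hyperplane produces a contraction. A contraction splits orthogonally into a unitary part and a part with spectrum in the open unit disk.

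Under the Cayley transform, the unitary part corresponds to zeros on the imaginary axis or at infinity, and the other part to zeros in the right half plane. Stable zeros therefore never appear. Neither do Jordan chains on the axis or at infinity, because a unitary matrix is diagonalizable.

### Related work

From [5] we keep the idea of testing the constraints on null vectors, and the Lyapunov and Schur complement computation of its Section 4. That computation settles the case where $d_{12}d_{21}\ne0$ and all zeros lie in the open right half plane. Sections 5–7 of [5] then remove stable, imaginary and infinite zeros in turn. Each removal passes to the dual problem, reduces it and dualizes again, and the last two also need matrix completion. Lemma 2 below replaces all three reductions. Related reductions appear in [6, 7], and an earlier dual LMI analysis of performance limits in [8].

Scherer [9, 10] treated arbitrary finite and infinite zeros through solvability criteria for Riccati inequalities. The principle that imaginary zeros contribute only a condition on their null vectors is found there, and Lemma 2 is a version of it for matrix pencils. Chen and Saberi [11] computed the infimum without iteration for a class of multivariable plants with imaginary zeros, using a structural decomposition of the plant. Chen [12] obtained performance limits by Nevanlinna–Pick interpolation.

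The proof of Lemma 2 adapts Rantzer's proof of the Kalman–Yakubovich–Popov lemma [13], which combines separation with a factorization of the separating matrix. The contraction comes from the matrix case of Douglas' lemma [14], and its splitting is the matrix case of the Sz.-Nagy–Foias decomposition. Both steps are proved below. Our contribution is to show that this one argument yields all of Theorem 1, with no canonical form of the plant, Riccati theory or interpolation theory.

### Organization of this paper

Section 2 introduces the null vectors, and Section 3 evaluates the constraints on them. Sections 4 and 5 prove the lower and upper bounds. Section 6 gives an application, and Section 7 concludes. The standard facts we use are stated in Appendix A.

### Notation and symbols

We write $\mathbb C_+$ for the open right half plane and $\mathbb C_0$ for the imaginary axis. A square matrix is *antistable* if all its eigenvalues lie in $\mathbb C_+$. Symmetric matrices are real, and $\succeq$, $\succ$ denote the semidefinite and definite orders. We put $\operatorname{He}(B)=B+B^T$ and $B\bullet D=\operatorname{Tr}(BD^T)$, and $B^*$ is the conjugate transpose. Blocks of size zero are omitted.

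## 2. Preliminaries

The substitution

$$(A,b_1,b_2,c_1,c_2,d_{12},d_{21})\mapsto(A^T,c_1,c_2,b_1,b_2,d_{21},d_{12})$$

exchanges $G_{zu}$ and $G_{yw}$, and preserves $G_{zw}$ and Assumption 1. We therefore work with $G_{zu}$ and obtain the statements for $G_{yw}$ *by symmetry*.

Write $v\in\mathbb C^{n+1}$ as $v=\binom{s}{\phi}$ with $\phi\in\mathbb C$, and put

$$
M=\begin{pmatrix}A^T&c_1\end{pmatrix},\qquad N=\begin{pmatrix}I_n&0\end{pmatrix},\qquad \mathcal K=\{v: b_2^Ts+d_{12}\phi=0\}. \tag{2}
$$

The *invariant zeros* of $G_{zu}$ are the roots of the polynomial

$$\det\begin{pmatrix}A-\lambda I&b_2\\c_1^T&d_{12}\end{pmatrix}=\det(A-\lambda I)\,G_{zu}(\lambda).$$

There are finitely many by Assumption 1(b). Transposing, we see that $\lambda$ is an invariant zero exactly when $Mv=\lambda Nv$ for some nonzero $v\in\mathcal K$. Such a $v$ is a *null vector* of $\lambda$.

Let $\mathcal V\subset\mathcal K$ be the sum of the ranges of all complex matrices $W$ with columns in $\mathcal K$ such that

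$$
MW=NWL\quad\text{for some antistable }L. \tag{3}
$$

Taking $L$ in Jordan form shows that $\mathcal V$ is the span of the null vectors and generalized null vectors of the zeros in $\mathbb C_+$.

**Lemma 1.**

1. *A null vector of a zero in $\mathbb C_+\cup\mathbb C_0$ has $\phi\neq0$, and is unique up to scaling.*
2. *$\mathcal V$ has a real basis. If the columns of $V=\binom{S}{f^T}$ form such a basis, then $S$ has full column rank and $MV=S\Lambda$ for a real antistable $\Lambda$.*
3. *The symmetric solution $F$ of $\operatorname{He}(\Lambda^TF)=ff^T$ is positive definite.*

*Proof.* 1. If $\phi=0$, then $s\ne0$, $A^Ts=\lambda s$ and $b_2^Ts=0$, contrary to Fact 1. Two independent null vectors of $\lambda$ would have a nonzero combination with $\phi=0$.

2. Complex conjugation preserves (3), so $\mathcal V$ has a real basis. Placing finitely many solutions of (3) side by side gives one solution $W$ with range $\mathcal V$. If $\mu$ is not an invariant zero, then $M-\mu N$ is injective on $\mathcal K$. Hence the identity $(M-\mu N)W=NW(L-\mu I)$ gives $\operatorname{rank}NW\ge\operatorname{rank}W$. Thus $N$ is injective on $\mathcal V$, and $S=NV$ has full column rank.

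   Since $M\mathcal V\subset N\mathcal V$, we have $MV=S\Lambda$ for a unique $\Lambda$, which is real. Write $W=VB$, where $B$ has full row rank. Then (3) gives $\Lambda B=BL$. A left eigenvector $y^*$ of $\Lambda$ thus gives a left eigenvector $y^*B$ of $L$ with the same eigenvalue. So $\Lambda$ is antistable.

3. By Fact 2, $F\succeq0$ and its complex kernel is $\{x:f^Te^{-\Lambda t}x=0\text{ for all }t\ge0\}$. This subspace is $\Lambda$-invariant. If it were nonzero, it would contain an eigenvector $x$ of $\Lambda$. Then $Vx$ would be a null vector with $\phi=f^Tx=0$, contrary to assertion 1. ∎

Fix such a basis $V$, and by symmetry a basis $\binom{T}{g^T}$ and an antistable $\Omega$ for $G_{yw}$. Then

$$
\begin{pmatrix}A^T&c_1\\b_2^T&d_{12}\end{pmatrix}\begin{pmatrix}S\\f^T\end{pmatrix}=\begin{pmatrix}S\Lambda\\0\end{pmatrix},\qquad
\begin{pmatrix}A&b_1\\c_2^T&d_{21}\end{pmatrix}\begin{pmatrix}T\\g^T\end{pmatrix}=\begin{pmatrix}T\Omega\\0\end{pmatrix}. \tag{4}
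$$

For real zeros and bases of Jordan chains, these are the matrices carrying the subscript $+$ in [5].

A *boundary vector* is a nonzero $v\in\mathcal K$ such that $Mv=\lambda Nv$ for some $\lambda\in\mathbb C_0$, or $Nv=0$. In both cases $\phi\ne0$, and we put

$$
\beta(v)=\left|\frac{b_1^Ts}{\phi}+d_{11}\right|. \tag{5}
$$

By Lemma 1, $\beta$ takes finitely many values. Let $\beta_1$ be the largest, with $\beta_1=0$ if there is no boundary vector. Define $\beta_2$ for $G_{yw}$ by symmetry.

**Remark 2.** If $Mv=\lambda Nv$ and $\lambda$ is not an eigenvalue of $A$, then $s=(\lambda I-A^T)^{-1}c_1\phi$, so $\beta(v)=|G_{zw}(\lambda)|$. A boundary vector with $Nv=0$ exists exactly when $d_{12}=0$, and it has $\beta(v)=|d_{11}|=|G_{zw}(\infty)|$.

## 3. The LMI problem and its reformulation

### 3.1. The constraints as quadratic forms

For a real vector $p$, let $p^\perp$ be a matrix whose columns form a basis of its orthogonal complement. The LMI problem of [3, 4], in the form studied in [5], is to find the infimum $\gamma^*$ of $\gamma\in\mathbb R$ over symmetric $X,Y$ subject to

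$$
\begin{aligned}
&\begin{pmatrix}b_2\\d_{12}\\0\end{pmatrix}^{\perp T}
\begin{pmatrix}\operatorname{He}(AX)&Xc_1&b_1\\c_1^TX&-\gamma&d_{11}\\b_1^T&d_{11}&-\gamma\end{pmatrix}
\begin{pmatrix}b_2\\d_{12}\\0\end{pmatrix}^{\perp}\preceq0,\\
&\begin{pmatrix}c_2\\d_{21}\\0\end{pmatrix}^{\perp T}
\begin{pmatrix}\operatorname{He}(YA)&Yb_1&c_1\\b_1^TY&-\gamma&d_{11}\\c_1^T&d_{11}&-\gamma\end{pmatrix}
\begin{pmatrix}c_2\\d_{21}\\0\end{pmatrix}^{\perp}\preceq0,\qquad
\begin{pmatrix}X&-I\\-I&Y\end{pmatrix}\succeq0.
\end{aligned}\tag{6}
$$

Symmetry exchanges the first two constraints. We call the last matrix the *coupling matrix*. Feasibility forces $\gamma\ge0$ and persists when $\gamma$ increases, so we may restrict to $\gamma>0$.

The first constraint says that

$$2(Mv)^TXNv-\gamma\phi^2+2\tau(b_1^Ts+d_{11}\phi)-\gamma\tau^2\le0$$

for all real $v\in\mathcal K$ and $\tau\in\mathbb R$. Let $R_\gamma(X)$ be the symmetric matrix with

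$$
v^*R_\gamma(X)v=\gamma|\phi|^2-\gamma^{-1}|b_1^Ts+d_{11}\phi|^2-2\operatorname{Re}\big((Mv)^*XNv\big). \tag{7}
$$

Maximizing over $\tau$ shows that *the first constraint holds exactly when $R_\gamma(X)$ is positive semidefinite on $\mathcal K$*. Since the data are real, it does not matter whether we test with real or complex vectors.

For a boundary vector the last term of (7) vanishes. Hence, for every $X$,

$$
v^*R_\gamma(X)v=|\phi|^2\big(\gamma-\beta(v)^2/\gamma\big). \tag{8}
$$

### 3.2. Restriction to the zeros in the right half plane

Put $J=T^TS$, $h_1=S^Tb_1+d_{11}f$ and $h_2=T^Tc_1+d_{11}g$. By Lemma 1 and Fact 2, the equations

$$
\begin{aligned}
\operatorname{He}(\Lambda^TF)&=ff^T,&\operatorname{He}(\Lambda^TH_1)&=h_1h_1^T,\\
\operatorname{He}(\Omega^TG)&=gg^T,&\operatorname{He}(\Omega^TH_2)&=h_2h_2^T
\end{aligned}\tag{9}
$$

define symmetric matrices $F,G\succ0$ and $H_1,H_2\succeq0$. Set

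$$X_\gamma=\gamma F-\gamma^{-1}H_1,\qquad Y_\gamma=\gamma G-\gamma^{-1}H_2,\qquad \Pi_\gamma=\begin{pmatrix}X_\gamma&-J^T\\-J&Y_\gamma\end{pmatrix}.$$

From $MV=S\Lambda$ and $NV=S$ we obtain

$$
\begin{aligned}
V^TR_\gamma(X)V&=\gamma ff^T-\gamma^{-1}h_1h_1^T-\operatorname{He}(\Lambda^TS^TXS)\\
&=\operatorname{He}\big(\Lambda^T(X_\gamma-S^TXS)\big).
\end{aligned}\tag{10}
$$

The matrix in Theorem 1 is

$$
E=\begin{pmatrix}
O&F^{-1/2}J^TG^{-1/2}&F^{-1/2}H_1^{1/2}&O\\
G^{-1/2}JF^{-1/2}&O&O&G^{-1/2}H_2^{1/2}\\
H_1^{1/2}F^{-1/2}&O&O&O\\
O&H_2^{1/2}G^{-1/2}&O&O
\end{pmatrix}. \tag{11}
$$

(The factor $G^{1/2}$ in the $(1,2)$ block of [5, (37)] is a misprint, since $E$ is symmetric.) As $E$ has trace zero, its largest eigenvalue $\hat\gamma$ is nonnegative. We put $\hat\gamma=0$ if $E$ is empty.

The Schur complement of the lower right half $\gamma I$ of $\gamma I-E$ is $D\Pi_\gamma D$, where $D=\operatorname{diag}(F,G)^{-1/2}$. By Fact 3, for $\gamma>0$,

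$$
\Pi_\gamma\succeq0\iff\gamma\ge\hat\gamma,\qquad\qquad \Pi_\gamma\succ0\iff\gamma>\hat\gamma. \tag{12}
$$

A change of the bases in (4) acts on $\Pi_\gamma$ by congruence, so $\hat\gamma$ does not depend on them.

## 4. Analysis of the lower bound

**Proposition 1.** *If $(\gamma,X,Y)$ satisfies (6) and $\gamma>0$, then $\gamma\ge\max\{\hat\gamma,\beta_1,\beta_2\}$.*

*Proof.* The matrix $R_\gamma(X)$ is positive semidefinite on $\mathcal K$. So (8) gives $\gamma\ge\beta_1$, while (10) and Fact 2 give $X_\gamma\succeq S^TXS$. By symmetry, $\gamma\ge\beta_2$ and $Y_\gamma\succeq T^TYT$. Therefore

$$\Pi_\gamma\succeq\begin{pmatrix}S&O\\O&T\end{pmatrix}^T\begin{pmatrix}X&-I\\-I&Y\end{pmatrix}\begin{pmatrix}S&O\\O&T\end{pmatrix}\succeq0,$$

and (12) gives $\gamma\ge\hat\gamma$. ∎

## 5. Analysis of the upper bound

Proposition 1 tested the first constraint only on $\mathcal V$ and on the boundary vectors. The next lemma shows that no other vector is an obstruction.

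**Lemma 2.** *Let $R$ be symmetric, with $v^*Rv>0$ for every nonzero $v\in\mathcal V$ and every boundary vector $v$. Then there is a symmetric $P\succeq0$ such that $R-\operatorname{He}(M^TPN)$ is positive definite on $\mathcal K$.*

*Proof.* Restrict $M$, $N$ and the form $R$ to $\mathcal K$, and write them as matrices in a real basis of $\mathcal K$. Suppose that no such $P$ exists. Then the convex set $\{R-\operatorname{He}(M^TPN):P\succeq0\}$ contains no positive definite matrix. By Fact 4 there is a symmetric $Z\ne0$ with

$$Z\bullet R-P\bullet\operatorname{He}(MZN^T)\le Z\bullet Q\qquad\text{for all }P\succeq0,\ Q\succ0.$$

Scaling $P$ and $Q$ gives

$$
Z\succeq0,\qquad \operatorname{He}(MZN^T)\succeq0,\qquad Z\bullet R\le0. \tag{13}
$$

Write $Z=UU^*$ with $U$ of full column rank. For all $x\in\mathbb C^n$,

$$\|U^*(M+N)^Tx\|^2-\|U^*(M-N)^Tx\|^2=2x^*\operatorname{He}(MZN^T)x\ge0.$$

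Thus $U^*(M+N)^Tx\mapsto U^*(M-N)^Tx$ is a well-defined linear map of norm at most one. Extend it by zero on the orthogonal complement of its domain, and call the resulting square matrix $C^*$. Then $\|C\|\le1$ and $(M-N)U=(M+N)UC$, that is,

$$
MU(I-C)=NU(I+C). \tag{14}
$$

For unitary $\Gamma$, replacing $(U,C)$ by $(U\Gamma,\Gamma^*C\Gamma)$ preserves $Z$ and (14). By Schur's triangularization theorem we may therefore take $C$ upper triangular. Its rows and columns have norm at most one, so a diagonal entry of modulus one is the only nonzero entry in its row and column. After a permutation,

$$C=\operatorname{diag}(\zeta_1,\dots,\zeta_p,C_+),\qquad U=\begin{pmatrix}v_1&\cdots&v_p&U_+\end{pmatrix},$$

where $|\zeta_j|=1$ and all eigenvalues of $C_+$ have modulus less than one. Now (14) reads

$$(1-\zeta_j)Mv_j=(1+\zeta_j)Nv_j,\qquad MU_+=NU_+L,\qquad L=(I+C_+)(I-C_+)^{-1}.$$

For $\zeta\neq1$ we have

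$$\operatorname{Re}\frac{1+\zeta}{1-\zeta}=\frac{1-|\zeta|^2}{|1-\zeta|^2}.$$

Hence each $v_j$ is a boundary vector, with $Nv_j=0$ if $\zeta_j=1$. Also $L$ is antistable, so the columns of $U_+$ lie in $\mathcal V$ by (3). No column of $U$ is zero, so every column $v$ satisfies $v^*Rv>0$. Thus $Z\bullet R=\operatorname{Tr}(U^*RU)>0$, contrary to (13). ∎

**Proposition 2.** *If $\gamma>\max\{\hat\gamma,\beta_1,\beta_2\}$, then (6) is feasible for this $\gamma$.*

*Proof.* By (12), $\Pi_\gamma\succ0$. Let $\Delta_1,\Delta_2$ be the symmetric solutions of $\operatorname{He}(\Lambda^T\Delta_1)=I$ and $\operatorname{He}(\Omega^T\Delta_2)=I$. Choose $\varepsilon>0$ with $\Pi_\gamma-\varepsilon\operatorname{diag}(\Delta_1,\Delta_2)\succ0$. Since $S$ and $T$ have full column rank, there are symmetric $X,Y$ with

$$
S^TXS=X_\gamma-\varepsilon\Delta_1,\qquad T^TYT=Y_\gamma-\varepsilon\Delta_2. \tag{15}
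$$

Their coupling matrix is positive definite on the range of $\operatorname{diag}(S,T)$. Add to $X$ and $Y$ a large multiple of the orthogonal projectors onto $\ker S^T$ and $\ker T^T$, respectively. This preserves (15) and, by Fact 3, makes the coupling matrix positive definite.

By (10) and (15), $V^TR_\gamma(X)V=\varepsilon I$. By (8), $R_\gamma(X)$ is also positive on every boundary vector. Lemma 2 gives $P_1\succeq0$ such that

$$R_\gamma(X+P_1)=R_\gamma(X)-\operatorname{He}(M^TP_1N)$$

is positive definite on $\mathcal K$. So $X+P_1$ satisfies the first constraint. By symmetry, $Y+P_2$ satisfies the second for some $P_2\succeq0$. Adding $P_1$ and $P_2$ keeps the coupling matrix positive definite. ∎

Propositions 1 and 2 together give the result.

**Theorem 2.** *Under Assumption 1, $\gamma^*=\max\{\hat\gamma,\beta_1,\beta_2\}$.*

*Proof of Theorem 1.* By Remark 2, the values of $\beta$ for $G_{zu}$ are the numbers $|G_{zw}(\lambda_j)|$, together with $|G_{zw}(\infty)|$ if $d_{12}=0$. By symmetry, those for $G_{yw}$ are the numbers $|G_{zw}(\omega_j)|$, together with $|G_{zw}(\infty)|$ if $d_{21}=0$. Substitute them into Theorem 2. ∎

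## 6. Application of Theorem 2 to the sensitivity function

Take $b_1=0$, $c_1=c_2=c$, $d_{11}=d_{21}=1$ and $d_{12}=0$. The closed-loop transfer function is then the sensitivity function of the plant $c^T(\lambda I-A)^{-1}b_2$.

Here $h_1=f$, and (4) gives $h_2=T^Tc+g=0$. Hence $H_1=F$ and $H_2=O$. In the same way, $\beta_1=1$ and $\beta_2=0$. For $\gamma\ge1$, Fact 3 shows that $\Pi_\gamma\succeq0$ exactly when $(\gamma^2-1)F\succeq J^TG^{-1}J$. Thus

$$\gamma^*=\sqrt{1+\|G^{-1/2}JF^{-1/2}\|^2},$$

where the norm is the spectral norm, taken to be zero if $J$ is empty. This recovers the formula of [5, Section 8], and shows that it remains valid when the plant has zeros or poles on the imaginary axis.

**Example 1.** Suppose that the only zero and the only pole in $\mathbb C_+$ are a simple zero $\lambda$ and a simple pole $\omega$. Then $F=f^2/(2\lambda)$ and $G=g^2/(2\omega)$, and (4) gives $(\omega-\lambda)J=fg$. We obtain the classical value $\gamma^*=(\omega+\lambda)/|\omega-\lambda|$.

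## 7. Conclusion

The formula of [5] follows from the identities (8) and (10), a Schur complement, and Lemma 2. That lemma handles stable, imaginary and infinite zeros together, whatever their multiplicities. Its proof uses no property of $M$, $N$ and $\mathcal K$ beyond their being defined over the reals, so it also applies to the rectangular pencils of multivariable plants.

## Appendix A. Standard facts

**Fact 1** (Hautus test). The pair $(A,b)$ is stabilizable exactly when no $s\neq0$ satisfies $A^Ts=\lambda s$ and $b^Ts=0$ with $\operatorname{Re}\lambda\ge0$. The pair $(A,c^T)$ is detectable exactly when $(A^T,c)$ is stabilizable.

**Fact 2** (Lyapunov equation). If $\Lambda$ is real and antistable and $Q$ is symmetric, then the unique symmetric solution of $\operatorname{He}(\Lambda^TD)=Q$ is
$$D=\int_0^\infty e^{-\Lambda^Tt}Qe^{-\Lambda t}\,dt.$$
In particular, $Q\succeq0$ implies $D\succeq0$.

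**Fact 3** (Schur complement). If $D\succ0$, then the symmetric matrix $\begin{pmatrix}Q&B\\B^T&D\end{pmatrix}$ is positive semidefinite (resp. definite) exactly when $Q-BD^{-1}B^T$ is. Consequently, a symmetric matrix that is positive definite on the kernel of an orthogonal projector becomes positive definite when a large multiple of that projector is added.

**Fact 4** (separation). If $\mathcal C_1,\mathcal C_2$ are disjoint nonempty convex sets of symmetric matrices of the same size, then some symmetric $Z\ne0$ satisfies $Z\bullet Q_1\le Z\bullet Q_2$ for all $Q_1\in\mathcal C_1$ and $Q_2\in\mathcal C_2$.
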